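# Lower Bounds on Key-Oblivious Ciphertext Compression for the RLWE/MLWE Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maringer, Puchinger and Wachter-Zeh modeled Ring and Module LWE encryption as a noisy channel and gave lower bounds on the number of plaintext bits per ciphertext bit. We ask how far this ratio can be raised if the rounding of the ciphertext $(\mathbf u,v)$ is replaced by any other compression method. Code, compressor and decoder may be computationally unbounded, but they may not use the public key. Let $n$ be the ring degree, $l$ the module rank, $N=ln$, and $\sigma^2$ the variance of the binomial error distribution. Suppose that the bitrate and the failure rate are fixed, that the compressor reads all of $\mathbf u$ and a constant number of leading bits per coefficient of $v$, and that the modulus is at least $\sigma\sqrt N$. For fixed $l$ and $\sigma$ above a constant, we prove that the ciphertext needs $\frac N2\log_2(N\sigma^2)-O(N)$ bits. The same leading term holds for every fixed binomial distribution if both $n$ and $l$ grow. For a large enough modulus and resolution, rounding attains these bounds. For fixed $l$ and sufficiently wide errors we also find, up to $O(n)$ bits, the dependence on the bitrate when $\mathbf u$ is compressed separately. The proofs apply a reverse Minkowski theorem to module lattices. The constants are not explicit.

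**Index Terms.** Ring/Module LWE, RLWE/MLWE channel, ciphertext compression, converse bounds, module lattices

## I. Introduction

A large quantum computer would break encryption based on factoring or discrete logarithms [1]. The leading replacements rest on the *Ring* and *Module Learning with Errors* (RLWE/MLWE) problems [2], [3]. Their ciphertexts are long: Kyber1024 spends 12544 bits on a message of 256 bits. Most of these bits describe the first ciphertext component $\mathbf u$, which does not depend on the message.

In [4], encryption followed by decryption was analyzed as a channel. The authors bounded its capacity from below and showed that larger alphabets raise the bitrate $R$. If $\mathbf u$ and the second component $v$ are rounded to $d_u$ and $d_v$ bits per coefficient, this gives $R/(ld_u+d_v)$ plaintext bits per ciphertext bit [4, Prop. 1]. Later work improved this ratio by vector quantization [5], [6] and by coarser rounding combined with stronger codes [7]. Larger gains are possible if the public key is enlarged [8], which we do not consider.

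All of these are achievability results. The closest converse known to us is due to Micciancio and Schultz [9]. They let a lattice code and a lattice quantizer act on the message-carrying component of an LWE ciphertext, and they bound how close the rate can come to one. To our knowledge, no bound of order $N\log N$ was known for arbitrary compression of $\mathbf u$ with arbitrary decoding.

We prove such bounds for *key-oblivious* schemes, in which the public key serves only to form $(\mathbf u,v)$. Let $K=Rn$ and $B$ be the lengths of message and ciphertext, and let $q$ be the modulus.

- Suppose the compressor reads $\mathbf u$ and the $d_v$-bit rounding of $v$, where $R$ and $d_v$ are constant and $q\ge\sigma\sqrt N$. For fixed $l$ and $\sigma$ above a constant, $B\ge\frac N2\log_2(N\sigma^2)-O(N)$ unless decryption succeeds with exponentially small probability. For narrower errors, the bound loses the contribution of a constant number of the $l$ components.
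- Suppose instead that $\mathbf u$ is compressed arbitrarily and the rounded $v$ is sent as it is. Let $l$ be fixed, $\Omega(1)\le R\le d_v\le n$, and $q\ge2^{d_v}\sigma\sqrt N$. If $\sigma$ exceeds a constant times $2^{d_v-R}$, then reliable decryption requires
$$B\ge(l+1)K+\tfrac N2\log_2(N\sigma^2)-O(n).$$

For any fixed failure rate and a large enough modulus, the construction of [4] with a suitable code meets both bounds. In these regimes no compression method saves more than a constant number of bits per coefficient over rounding.

A rate-distortion argument does not prove this, because the receiver need not reconstruct $\mathbf u$ even approximately. Indeed, the first bound is false if the compressor reads $v$ at full precision, and it is false if $x^n+1$ is replaced by $x^n-1$.

Our proof starts from a collision argument, as in the leftover hash lemma [10]. It bounds collision probabilities by the Gaussian mass of a lattice, as in [11]. By the reverse Minkowski theory of Regev and Stephens-Davidowitz [12] and the slicing theorem of Klartag and Lehec [13], a large mass forces a dense sublattice. This sublattice can be taken to be a submodule, so its dimension is at least $n$. Such submodules are rare, which we show by a computation in the spirit of counting subspaces by height [14].

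Section II collects notation and facts on lattices. Section III defines the channel with arbitrary compression, and Section IV analyzes the associated module lattices. Section V proves the lower bounds. Section VI gives the matching construction and examines the hypotheses. Section VII concludes.

## II. Preliminaries

### A. Notation

We write $\log$ for the binary logarithm. Vectors and matrices of polynomials are bold. Inner products and norms are those of the coefficient vectors.

The centered binomial distribution $\chi_k$ is the law of the difference of two independent sums of $k$ fair bits. Its variance is $\sigma^2=k/2$ and its characteristic function is $\cos^{2k}(\pi y)$. For a real polynomial or vector of polynomials $\mathbf a$, let $\varphi(\mathbf a)\in[0,1]$ be the product of $\cos^{2k}(\pi y)$ over all coefficients $y$ of $\mathbf a$. Since $\cos y\le\exp(-y^2/2)$ for $|y|\le\pi/2$, every $j\ge1$ satisfies
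$$\varphi(\mathbf a)^j\le\sum_{\mathbf z\text{ integral}}\exp\big(-2\pi^2j\sigma^2\|\mathbf a+\mathbf z\|^2\big).\tag{1}$$

### B. The Rings $\mathcal R$ and $\mathcal R_q$

Let $n\ge2$ be a power of two. Put $\mathcal R=\mathbb Z[x]/(x^n+1)$, $\mathcal R_q=\mathcal R/q\mathcal R$ and $V=\mathbb R[x]/(x^n+1)$. The map $a\mapsto\bar a=a(x^{-1})$ permutes the coefficients up to sign. Multiplication by $\bar a$ is adjoint to multiplication by $a$.

Let $\Omega$ be the set of the $n/2$ roots of $x^n+1$ in the upper half plane. Evaluation on $\Omega$ is a ring isomorphism $V\to\mathbb C^{n/2}$, and
$$\|a\|^2=\frac2n\sum_{\zeta\in\Omega}|a(\zeta)|^2.\tag{2}$$

### C. Lattices

For a lattice $L$, the determinant $\det L$ and the dual $L^*$ are taken in the real span of $L$, and $\det\{0\}=1$. A lattice of integer vectors has determinant at least one. The *Gaussian mass* is $\rho(L)=\sum_{y\in L}\exp(-\pi\|y\|^2)$.

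A lattice is *stable* if its determinant is one and no sublattice has a smaller determinant. We use three known facts.

- **(F1)** The dual of a stable lattice is stable. Every lattice $L$ has a unique chain $0=L_0\subset\dots\subset L_J=L$ of primitive sublattices such that $L_i/L_{i-1}$ is $\mu_i$ times a stable lattice and $\mu_1<\dots<\mu_J$. Here $L_i/L_{i-1}$ is the projection of $L_i$ orthogonal to $L_{i-1}$ [15], [12, Sec. 2].
- **(F2)** For this chain, $\rho(L)\le\prod_i\rho(L_i/L_{i-1})$ [12, Sec. 2].
- **(F3)** A stable lattice of dimension $d$ has covering radius at most $C_*\sqrt d$, where $C_*$ is an absolute constant. This is derived in [12, Sec. 6] from the slicing conjecture, which is proved in [13].

A *module lattice* is a discrete $\mathcal R$-submodule of a power of $V$. Since $x^n+1$ is irreducible, its dimension is $rn$ for an integer $r$, called its rank.

### D. Ciphertext Compression and Decompression

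As in [4], rounding to $d$ bits is defined coefficientwise by
$$\mathsf{comp}_q(z,d)=\lceil2^dz/q\rfloor\bmod2^d,\qquad\mathsf{decomp}_q(z',d)=\lceil qz'/2^d\rfloor.$$
Applying both changes a coefficient by at most $q/2^{d+1}+1/2$ modulo $q$.

Put $p=2^{d_v}\ge2$. The arcs $[(i-\frac12)/p,(i+\frac12)/p)$ divide the torus $V/\mathcal R$ into $p^n$ boxes $\mathcal I_w$, $w\in\mathbb Z_p^n$. We have $\mathsf{comp}_q(v,d_v)=w$ exactly when $v/q\in\mathcal I_w$.

## III. The RLWE/MLWE Channel with Arbitrary Compression

### A. Key Generation, Encryption and Decryption

Let $\mathbf A\in\mathcal R_q^{l\times l}$ be uniform. Let $\mathbf s,\mathbf e,\mathbf s',\mathbf e'\in\mathcal R^l$ and $e''\in\mathcal R$ have independent coefficients from $\chi_k$. The secret key is $\mathbf s$, and the public key is $(\mathbf A,\mathbf b=\mathbf{As}+\mathbf e)$. RLWE is the case $l=1$. We write $N=ln$.

A uniform message $m\in\{0,1\}^K$ is mapped to a codeword $x_m\in\mathcal R_q$. The bitrate is $R=K/n$. The sender computes $\mathbf u=\mathbf A^T\mathbf s'+\mathbf e'$ and $v=\mathbf b^T\mathbf s'+e''+x_m$, so that
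$$v=\mathbf s^T(\mathbf u-\mathbf e')+\mathbf e^T\mathbf s'+e''+x_m.\tag{3}$$
Let $v'=\mathsf{comp}_q(v,d_v)$.

**Definition 1.** A *key-oblivious scheme* of length $B$ and resolution $d_v$ consists of

1. a code $m\mapsto x_m$;
2. a randomized compressor that outputs $c\in\{0,1\}^B$ with probability $F(c\mid\mathbf u,v',m)$;
3. a decoder that estimates $m$ from $(c,\mathbf s)$.

We require that the law of $c$ does not depend on $m$ when $(\mathbf u,v')$ is uniform. The scheme is *separate* if $c=(F_u(\mathbf u),v')$ for some function $F_u$.

The requirement excludes sending $m$ in the clear. It holds automatically if the compressor ignores $m$. It also holds for reconciliation, where a key that is uniform given the helper data is derived from $(\mathbf u,v')$ and used as a one-time pad. In a general scheme, $d_v$ only limits what the compressor reads and is not charged to $B$. The schemes of [4] and [7] are separate.

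### B. Channel Model

As in the noise analysis of [4], the *RLWE/MLWE channel* takes $\mathbf u$ to be uniform and independent of $(m,\mathbf s,\mathbf e,\mathbf s',\mathbf e',e'')$, with $v$ given by (3). We write $P$ for the probability of correct decryption on this channel. The decryption failure rate (DFR) is $1-P$. Bounds on $P$ carry over to the cryptosystem without a computational assumption.

**Lemma 1.** Let $\gamma$ be the probability that the components of $\mathbf s'$ generate the unit ideal of $\mathcal R_q$. If a key-oblivious scheme fails with probability $\delta$ in the actual cryptosystem, then $P\ge\gamma-\delta$.

*Proof.* For such $\mathbf s'$, the map $\mathbf A\mapsto\mathbf A^T\mathbf s'$ is a surjective group homomorphism. Hence $\mathbf u$ is uniform given $(m,\mathbf s,\mathbf e,\mathbf s',\mathbf e',e'')$, and the two experiments agree on an event of probability $\gamma$. ∎

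For example, let $q>2k$ be a prime with $q\equiv5\pmod 8$. Then $x^n+1$ has two irreducible factors of degree $n/2$ modulo $q$. Each divides a given component of $\mathbf s'$ with probability at most $2^{-n/2}$, so $\gamma\ge1-2^{1-N/2}$.

For the lower bounds we fix a value of $(\mathbf e,\mathbf s',\mathbf e',e'')$ for which the conditional success probability is at least $P$. Put $\mathbf a=(\mathbf u-\mathbf e')/q$ and $y_m=(\mathbf e^T\mathbf s'+e''+x_m)/q$. Then $\mathbf a$ is uniform on $(q^{-1}\mathcal R/\mathcal R)^l$ and independent of $\mathbf s$, and
$$v'=w\iff\mathbf s^T\mathbf a+y_m\in\mathcal I_w.\tag{4}$$
We regard the compressor as a function of $\mathbf a$ instead of $\mathbf u$. Independence of coefficient failures is not assumed anywhere.

## IV. Analysis of the Associated Module Lattices

### A. From Gaussian Mass to Dense Submodules

For a module lattice $\Lambda$ and $t>0$, define
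$$Y_t(\Lambda)=\max_M\frac{t^{\,n\operatorname{rank}M}}{\det M},$$
where $M$ runs over all submodules of $\Lambda$, including $0$. The following lemma is the form of the reverse Minkowski theorem that we need. It is a short consequence of [12] and [13].

**Lemma 2.** There is an absolute constant $C_0\ge1$ such that every module lattice $\Lambda$ of rank $r$ and every $t>0$ satisfy
$$\rho(\Lambda)\le2^{C_0rn/t^2}\,Y_t(\Lambda).$$

*Proof.* Let $L$ be stable of dimension $d$. Pairing $z$ with $-z$ gives
$$\sum_{z\in L^*}\exp(-\pi\|z+y\|^2/t^2)\ge\exp(-\pi\|y\|^2/t^2)\,\rho(L^*/t).$$
Integrate over the Voronoi cell of $L^*$. It has volume one, and $\|y\|\le C_*\sqrt d$ on it by (F1) and (F3). The left side integrates to $t^d$, so
$$\rho(L^*/t)\le t^d\,2^{C_0d/t^2}$$
for a suitable $C_0$.

For $\mu\le t$, Poisson summation gives $\rho(\mu L)=\mu^{-d}\rho(L^*/\mu)\le\mu^{-d}\rho(L^*/t)$. For $\mu\ge t$ we have $\rho(\mu L)\le\rho(tL)$. Thus, for all $\mu>0$,
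$$\rho(\mu L)\le2^{C_0d/t^2}\max\{1,(t/\mu)^d\}.$$

Apply this to the quotients of the chain $(\Lambda_i)$ from (F1), and use (F2). The maxima multiply to $t^{\dim\Lambda_i}/\det\Lambda_i$, where $i$ is the last index with $\mu_i<t$, or $i=0$ if there is none. Multiplication by $x$ is an isometry of $\Lambda$, and the chain is unique. Therefore $x\Lambda_i=\Lambda_i$, and $\Lambda_i$ is a submodule. ∎

### B. The Probability of a Dense Submodule

For $\alpha,\beta>0$ and $\mathbf T\in V^{g\times h}$, define
$$\Lambda(\mathbf T)=\{(\alpha\boldsymbol\xi,\ \beta(\mathbf T\boldsymbol\xi+\mathbf z)):\boldsymbol\xi\in\mathcal R^h,\ \mathbf z\in\mathcal R^g\}.$$
This module lattice has rank $g+h$ and depends only on $\mathbf T$ modulo $\mathcal R$. A nonzero submodule $M$ is a *lift* of $S\subseteq\mathcal R^h$ if taking the coordinate $\boldsymbol\xi$ maps $M$ bijectively onto $S$.

**Lemma 3.** Let $\alpha\le t\le\beta$, and let $M\ne0$ be a submodule of $\Lambda(\mathbf T)$ of rank $r$. If $M$ is a lift of $S$, then $\det M\ge\alpha^{rn}\det S$. If $M$ is not a lift, then
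$$\frac{t^{rn}}{\det M}\le\left(\frac{t^{h+1}}{\alpha^h\beta}\right)^n.$$

*Proof.* The first claim holds because orthogonal projection does not increase volume. If $M$ is not a lift, then $M_0=M\cap(0\times\beta\mathcal R^g)$ has rank $r_0\ge1$, and $\det M_0\ge\beta^{r_0n}$. The quotient $M/M_0$ projects injectively into $\alpha\mathcal R^h$. Hence $r-r_0\le h$ and $\det M\ge\beta^{r_0n}\alpha^{(r-r_0)n}$. Now use $t/\beta\le1\le t/\alpha$. ∎

The next lemma produces the term $\frac12\log n$ per coefficient.

**Lemma 4.** Let $\min\{g,h\}=1$, and let $\mathbf T$ be uniform on $(q^{-1}\mathcal R/\mathcal R)^{g\times h}$. Let $S\subseteq\mathcal R^h$ be a submodule of rank $r\ge1$, and let $\tau\ge rg+1$. Then
$$\mathbb E\sum_{M\text{ lift of }S}(\det M)^{-\tau}\le\Theta^{n\tau}\,(\alpha^{rn}\det S)^{g-\tau}\left(\frac{2\pi}{n\beta^2}\right)^{rgn/2},$$
where $\Theta^2=2+ghn\beta^2/(2\alpha^2q^2)$.

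*Proof.* Let $W$ be the real span of $S$, and put $\lambda=\beta/\alpha$. Evaluation identifies $W$ with $\bigoplus_{\zeta\in\Omega}W_\zeta$, where $W_\zeta\subseteq\mathbb C^h$. Every $W_\zeta$ has complex dimension $r$, because a nonzero minor over $\mathcal R$ vanishes at no root of the irreducible polynomial $x^n+1$.

*Parametrizing the lifts.* Lifts of $S$ correspond bijectively to $\mathcal R$-linear maps $\mathbf z:S\to\mathcal R^g$. Every $\mathcal R$-linear map $S\to V$ has the form $\boldsymbol\xi\mapsto\bar{\mathbf f}^T\boldsymbol\xi$ for a unique $\mathbf f\in W$. The $i$-th coefficient of $\bar{\mathbf f}^T\boldsymbol\xi$ is $\langle\mathbf f,x^{-i}\boldsymbol\xi\rangle$. So the map takes values in $\mathcal R$ exactly when $\mathbf f\in S^*$.

Represent the $g$ coordinates of $\boldsymbol\xi\mapsto\mathbf T\boldsymbol\xi+\mathbf z(\boldsymbol\xi)$ in this way. The lifts then correspond to the points $\mathbf f$ of a coset $\mathbf f_{\mathbf T}+(S^*)^g$ in $W^g$. Here $\mathbf f_{\mathbf T}$ consists of the orthogonal projections of the conjugated rows of $\mathbf T$ onto $W$.

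At each $\zeta$, the associated map $W_\zeta\to\mathbb C^g$ has rank at most one and Frobenius norm $|\mathbf f(\zeta)|$. Passing to the graph of $\lambda$ times this map multiplies real volume by $1+\lambda^2|\mathbf f(\zeta)|^2$. Hence
$$\det M=\alpha^{rn}\det S\prod_{\zeta\in\Omega}\big(1+\lambda^2|\mathbf f(\zeta)|^2\big).\tag{5}$$

*Continuous $\mathbf T$.* Suppose first that $\mathbf T$ is uniform on $(V/\mathcal R)^{g\times h}$. Projection onto $W$ is surjective and maps $\mathcal R^h$ into $S^*$. So $\mathbf f_{\mathbf T}$ is uniform on $W^g/(S^*)^g$, which has volume $(\det S)^{-g}$. The expected sum over the coset is therefore $(\det S)^g$ times the integral over $W^g$.

For $\tau\ge d+1$,
$$\int_{\mathbb C^d}(1+|y|^2)^{-\tau}\,dy=\frac{\pi^d}{(\tau-1)\cdots(\tau-d)}\le\pi^d.$$
Taking $d=rg$ and using (2), we obtain
$$\int_{W^g}\prod_{\zeta}\big(1+\lambda^2|\mathbf f(\zeta)|^2\big)^{-\tau}\,d\mathbf f\le\left(\frac{2\pi}{n\lambda^2}\right)^{rgn/2}.$$
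Together with (5), this gives the claim without the factor $\Theta^{n\tau}$.

*Discrete $\mathbf T$.* Add to each coefficient of $\mathbf T$ an independent uniform number from $[-\frac1{2q},\frac1{2q}]$. The result is uniform on the torus. For a fixed map $\mathbf z$, the point $\mathbf f$ moves by some $\mathbf d$ with $\|\mathbf d\|^2\le ghn/(4q^2)$. The factor at $\zeta$ in (5) is multiplied by at most $2+2\lambda^2|\mathbf d(\zeta)|^2$. By (2) and the inequality of arithmetic and geometric means, $\det M$ is multiplied by at most
$$(2+2\lambda^2\|\mathbf d\|^2)^{n/2}\le\Theta^n.$$
Each term of the original sum is thus at most $\Theta^{n\tau}$ times the corresponding perturbed term. ∎

We also need to count the possible $S$. The proof of the following lemma is in the appendix.

**Lemma 5.**

(a) The nonzero ideals of $\mathcal R$ satisfy $\sum_S(\det S)^{-1-1/n}\le4^n$.

(b) For $D\ge1$, at most $(2D)^{6n}$ nonzero submodules $S\subseteq\mathcal R^2$ satisfy $\det S\le D^{n\operatorname{rank}S}$.

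## V. Information-Theoretic Analysis of Ciphertext Compression

### A. Smoothing the Rounding of $v$

For $0<\epsilon\le1$, set
$$\eta=\epsilon/48,\qquad\alpha=\eta^2/p.\tag{6}$$
Then $\exp(8\eta n)\le2^{\epsilon n/4}$. Fourier coefficients on $V/\mathcal R$ are indexed by $\xi\in\mathcal R$.

**Lemma 6.**

(a) For every $w$ there is a smooth function $H_w\ge\mathbf 1_{\mathcal I_w}$ with
$$|\hat H_w(\xi)|\le\exp(3\eta n)\,p^{-n}\exp(-\pi\alpha^2\|\xi\|^2).$$

(b) Every probability measure $\nu$ on $V/\mathcal R$ satisfies
$$p^n\sum_w\nu(\mathcal I_w)^2\le\exp(8\eta n)\sum_\xi\exp(-\pi\alpha^2\|\xi\|^2)\,|\hat\nu(\xi)|^2.$$

*Proof.* Let $\psi$ be the density modulo $\mathcal R$ of a centered Gaussian with independent coordinates of variance $\alpha^2/(2\pi)$. Then $\hat\psi(\xi)=\exp(-\pi\alpha^2\|\xi\|^2)$. Extend each side of $\mathcal I_w$ by $\eta/p$ at both ends to obtain $\mathcal I_w^+$, and put
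$$H_w=(1+\eta)^n\,\mathbf 1_{\mathcal I_w^+}*\psi.$$
By Chebyshev's inequality, a Gaussian coordinate exceeds $\eta/p$ in magnitude with probability at most $\eta^2/(2\pi)\le\eta/(1+\eta)$. So $H_w\ge1$ on $\mathcal I_w$. The volume of $\mathcal I_w^+$ is $((1+2\eta)/p)^n$, which gives (a).

An extended arc has length $(1+2\eta)/p$ and overlaps the other extended arcs in total length $4\eta/p$. The Gram matrix of the functions $\mathbf 1_{\mathcal I_w^+}$ is therefore nonnegative with all row sums equal to $((1+6\eta)/p)^n$. This number bounds its operator norm. Hence
$$\sum_w\nu(\mathcal I_w)^2\le(1+\eta)^{2n}\sum_w\langle\nu*\psi,\mathbf 1_{\mathcal I_w^+}\rangle^2\le\exp(8\eta n)\,p^{-n}\,\|\nu*\psi\|_2^2.$$
Parseval's identity and $\hat\psi^2\le\hat\psi$ give (b). ∎

### B. A Lower Bound for All Key-Oblivious Schemes

**Theorem 1.** There is an absolute constant $C$ with the following property. Put $G=2^{d_v}/\min\{1,R\}$. Let $K\ge4$ and $q\ge\sigma\sqrt N$, and let $j\in\{1,\dots,l\}$ satisfy $j\sigma^2\ge G^C$. Then every key-oblivious scheme of resolution $d_v$ with $P\ge2^{-K/8}$ has
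$$B\ge\frac{(l-j+1)n}{2}\log(jn\sigma^2)-CN\log G.$$

*Proof.* Use (6) with $\epsilon=\min\{1,R\}$. Put $t^2=12C_0/\epsilon$ and $\beta^2=2\pi j\sigma^2$. Since $G\ge2$, both $t$ and $1/\alpha$ are bounded by absolute powers of $G$. For large $C$ we therefore have $\beta\ge t^3/\alpha^2\ge t\ge1\ge\alpha$.

*Step 1: bad pairs are rare.* Let $\mathbf a'$ be an independent copy of $\mathbf a$. Let $\Lambda^{(i)}$ be the lattice $\Lambda(\mathbf T)$ for the $1\times2$ matrix $\mathbf T=(a_i\ \ a_i')$. Call the index $i$ *bad* if $\rho(\Lambda^{(i)})>2^{\epsilon n/4}$.

If $i$ is bad, Lemma 2 gives a submodule $M$ of some rank $r$ with $\det M<t^{rn}$. By Lemma 3, $M$ is a lift of some $S\subseteq\mathcal R^2$ with $\det S\le(t/\alpha)^{rn}$, so $r\in\{1,2\}$.

For each such $S$, apply Markov's inequality and Lemma 4 with $\tau=3$. Then sum over $S$ using Lemma 5(b). As $\det S\ge1$ and $jn\sigma^2\ge1$, this gives
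$$\Pr(i\text{ is bad})\le(2t/\alpha)^{6n}\,t^{6n}\,\Theta^{3n}\,\alpha^{-4n}\,(jn\sigma^2)^{-n/2}.$$
The condition on $q$ gives $\Theta^2\le2+2\pi/\alpha^2$. So the right side is at most $G^{C_1n}(jn\sigma^2)^{-n/2}$ for an absolute constant $C_1$.

Let $\mathcal X$ be the event that at least $l-j+1$ indices are bad. The pairs $(a_i,a_i')$ are independent, so
$$\Pr(\mathcal X)\le2^l\Big(G^{C_1n}(jn\sigma^2)^{-n/2}\Big)^{l-j+1}.\tag{7}$$

*Step 2: outside $\mathcal X$, the two outputs are spread out.* Define $\Gamma_m(\mathbf a,w)=p^n\,\mathbf 1[\mathbf s^T\mathbf a+y_m\in\mathcal I_w]$. We have
$$\mathbb E_{\mathbf s}\exp\big(2\pi\mathrm i(\langle\xi,\mathbf s^T\mathbf a\rangle+\langle\xi',\mathbf s^T\mathbf a'\rangle)\big)=\varphi(\mathbf a\bar\xi+\mathbf a'\bar\xi').$$
Bound the indicators by $H_w$ and $H_{w'}$, expand in Fourier series, and conjugate the summation variables. Lemma 6(a) yields
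$$\mathbb E_{\mathbf s}[\Gamma_m(\mathbf a,w)\Gamma_m(\mathbf a',w')]\le\exp(6\eta n)\sum_{\xi,\xi'}\exp\big(-\pi\alpha^2(\|\xi\|^2+\|\xi'\|^2)\big)\prod_{i=1}^l\varphi(a_i\xi+a_i'\xi').$$
Outside $\mathcal X$ there is a set $\mathcal J$ of $j$ indices that are not bad. Bound the other factors by one. By Hölder's inequality and (1), the sum is at most $\prod_{i\in\mathcal J}\rho(\Lambda^{(i)})^{1/j}\le2^{\epsilon n/4}$. Since $\epsilon n\le K$, we obtain for all arguments
$$\mathbb E_{\mathbf s}[\Gamma_m(\mathbf a,w)\Gamma_m(\mathbf a',w')]\le2^{K/2}+p^{2n}\mathbf 1_{\mathcal X}.\tag{8}$$

*Step 3: bounding the success probability.* Let $w,w'$ be uniform and independent of everything else. Put $\omega_c=\mathbb E\,F(c\mid\mathbf a,w,m)$. By Definition 1 this does not depend on $m$. By (4),
$$\Pr(c\mid\mathbf s,m)=\mathbb E_{\mathbf a,w}[F(c\mid\mathbf a,w,m)\,\Gamma_m(\mathbf a,w)].\tag{9}$$
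In particular, values of $c$ with $\omega_c=0$ never occur, and we omit them.

Every decoder satisfies $P\le2^{-K}\,\mathbb E_{\mathbf s}\sum_c\max_m\Pr(c\mid\mathbf s,m)$. Apply the Cauchy–Schwarz inequality with the weights $\omega_c$, and bound the maximum of the squares by their sum. This gives
$$2^KP^2\le2^{-K}\sum_m\sum_c\frac{\mathbb E_{\mathbf s}[\Pr(c\mid\mathbf s,m)^2]}{\omega_c}.\tag{10}$$

Fix $m$ and put
$$\theta_c=\mathbb E[F(c\mid\mathbf a,w,m)\,F(c\mid\mathbf a',w',m)\,\mathbf 1_{\mathcal X}].$$
By (8) and (9), the numerator in (10) is at most $2^{K/2}\omega_c^2+p^{2n}\theta_c$. Moreover $\theta_c\le\omega_c^2$ and $\sum_c\theta_c\le\Pr(\mathcal X)$. Hence
$$\sum_c\frac{\theta_c}{\omega_c}\le\sum_c\sqrt{\theta_c}\le\sqrt{2^B\Pr(\mathcal X)},$$
and (10) becomes
$$2^KP^2\le2^{K/2}+p^{2n}\sqrt{2^B\Pr(\mathcal X)}.$$
The left side is at least $2^{3K/4}\ge2^{K/2}+1$. Therefore $2^B\Pr(\mathcal X)\ge p^{-4n}$. The theorem follows from (7) and $p\le G$. ∎

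For wide errors we take $j=1$. For narrow errors, Hölder's inequality pools the variance of $j$ components at the price of $j-1$ components in the bound.

### C. Separate Compression with Increased Alphabet Size

The alphabet size is the main design parameter in [4]. For separate schemes we can let the bitrate grow with $n$ and still keep an error term $O(n)$. The condition on $\sigma$ then involves only the difference $d_v-R$.

**Theorem 2.** For every $l\ge1$ and $0<\epsilon\le1$ there is a constant $C=C(l,\epsilon)$ with the following property. Suppose
$$n\ge C,\qquad\epsilon\le R\le d_v\le n,\qquad\sigma\ge C\,2^{d_v-R},\qquad q\ge2^{d_v}\sigma\sqrt N.$$
Then every separate scheme with $P\ge2^{-\epsilon n/8}$ has
$$B\ge(l+1)K+\frac N2\log(n\sigma^2)-Cn.$$

*Proof.* Use (6), and put $t^2=4C_0(l+1)/\epsilon$ and $\beta^2=2\pi\sigma^2$. For a column vector $\mathbf T\in V^l$, write $Y(\mathbf T)=Y_t(\Lambda(\mathbf T))$.

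The function $F_u$ partitions the values of $\mathbf a$ into at most $2^{B-nd_v}$ cells $\mathcal A$, with probabilities $\omega_{\mathcal A}$. For fixed $\mathcal A$ and $\mathbf s$, let $\nu_m$ be the law of $\mathbf s^T\mathbf a+y_m$ when $\mathbf a$ is uniform on $\mathcal A$. Then
$$P\le2^{-K}\sum_{\mathcal A}\omega_{\mathcal A}\,\mathbb E_{\mathbf s}\sum_w\max_m\nu_m(\mathcal I_w).$$
The square of the sum over $w$ is at most $p^n\sum_m\sum_w\nu_m(\mathcal I_w)^2$. For every $m$,
$$\mathbb E_{\mathbf s}|\hat\nu_m(\xi)|^2=\mathbb E_{\mathbf a,\mathbf a'\in\mathcal A}\,\varphi((\mathbf a-\mathbf a')\bar\xi).$$
Jensen's inequality, Lemma 6(b) and (1) give the first inequality below, and Lemma 2 gives the second:
$$2^KP^2\le2^{\epsilon n/4}\sum_{\mathcal A}\omega_{\mathcal A}\,\mathbb E_{\mathbf a,\mathbf a'\in\mathcal A}\,\rho(\Lambda(\mathbf a-\mathbf a'))\le2^{\epsilon n/2}\sum_{\mathcal A}\omega_{\mathcal A}\,\mathbb E_{\mathbf a,\mathbf a'\in\mathcal A}\,Y(\mathbf a-\mathbf a').$$

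Put $Y_0=2^{K-\epsilon n}\ge1$. The last sum is at least $2^{K-3\epsilon n/4}$, which is at least $2Y_0$ once $n\ge4/\epsilon$. So the values $Y>Y_0$ contribute at least $Y_0$ to it.

Let $\mathbf T$ be uniform on $(q^{-1}\mathcal R/\mathcal R)^l$. Every nonnegative function $\phi$ satisfies $\omega_{\mathcal A}\,\mathbb E_{\mathbf a'\in\mathcal A}\,\phi(\mathbf a-\mathbf a')\le\mathbb E\,\phi(\mathbf T)$. Consequently,
$$Y_0\le2^{B-nd_v}\,\mathbb E\big[Y(\mathbf T)\,\mathbf 1_{Y(\mathbf T)>Y_0}\big].\tag{11}$$

For large $C$, the condition on $\sigma$ gives $\beta\ge t$ and $(t^2/(\alpha\beta))^n\le Y_0$. By Lemma 3, a value $Y>Y_0$ can then only be attained by a lift of an ideal of $\mathcal R$. With $\tau=l+1+1/n$ we get
$$Y\,\mathbf 1_{Y>Y_0}\le Y_0^{1-\tau}\sum_{M\text{ lift}}(t^n/\det M)^\tau.$$
Insert this into (11) and apply Lemmas 4 and 5(a):
$$Y_0^\tau\le2^{B-nd_v}\,(t\Theta)^{n\tau}\,\alpha^{-n-1}\,4^n\,(n\sigma^2)^{-N/2}.$$
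The condition on $q$ gives $\Theta^2\le2+\pi/\eta^4$. Since $d_v\le n$, we also have $2^{-nd_v}\alpha^{-n-1}\le2^n\eta^{-2n-2}$. The right side is thus at most $2^{B+O(n)}(n\sigma^2)^{-N/2}$, with a constant depending only on $l$ and $\epsilon$. The left side is at least $2^{(l+1)(K-\epsilon n)}$. Taking logarithms finishes the proof. ∎

## VI. A Semi-Constructive Analysis of Achievable Ciphertext Lengths

### A. Rounding Attains the Bounds

We use the scheme of [4], namely a $Q$-ary code followed by rounding of both components. The analysis is standard. Taking the Gilbert–Varshamov bound in the Euclidean metric avoids any independence assumption.

**Proposition 1.** Let $0<\delta<1$ and $q\ge300\cdot2^R\sigma^2\sqrt{N/\delta}$. There is a separate scheme with $d_v=\lceil R\rceil+4$ that rounds $\mathbf u$, has DFR at most $\delta$, and satisfies
$$B\le(l+1)K+\frac N2\log\frac{N\sigma^2}{\delta}+8N+5n.$$
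This holds both on the channel and in the actual cryptosystem.

*Proof.* Let $Q=2^{\lceil R\rceil+1}$. The number of integer vectors with $\|z\|^2<n/9$ is at most
$$\exp(2n/9)\Big(\sum_{i\in\mathbb Z}\exp(-2i^2)\Big)^n<2^n.$$
A greedy choice gives $(Q/2)^n\ge2^K$ words in $\mathbb Z_Q^n$ whose pairwise Euclidean distances modulo $Q$ are at least $\sqrt n/3$. Scale them by $q/Q$ and round to obtain the $x_m$.

Let $d_u$ be minimal with $2^{d_u}\ge24Q\sigma\sqrt{N/\delta}$. Then $d_u\le R+8+\frac12\log(N\sigma^2/\delta)$, which gives the stated length. The hypothesis implies $q\ge75Q\sigma^2\sqrt{N/\delta}$. As $\sigma^2\ge1/2$ and $N\ge2$, it follows that $2^{d_u}\le q$ and $q/Q\ge48$.

The receiver decompresses the ciphertext to $(\mathbf u'',v'')$. It outputs the message whose scaled word is closest to $v''-\mathbf s^T\mathbf u''$ modulo $q$. The rounding of $x_m$ and of $v$ contributes at most $q/(16Q)+1\le q/(12Q)$ per coefficient. The remaining noise is
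$$\Delta=\mathbf e^T\mathbf s'-\mathbf s^T(\mathbf e'+\mathbf u''-\mathbf u)+e''.$$
Decoding is correct if $\|\Delta\|<\sqrt n\,q/(12Q)$.

The coefficients of $\mathbf u''-\mathbf u$ have magnitude at most $q2^{-d_u}$. Those of $\mathbf s,\mathbf e,e''$ are centered, mutually independent, and independent of $(\mathbf s',\mathbf e',\mathbf u)$. Hence
$$\frac{\mathbb E\|\Delta\|^2}{n}\le N\sigma^4+N\sigma^2(2\sigma^2+2q^24^{-d_u})+\sigma^2\le4N\sigma^4+2N\sigma^2q^24^{-d_u}.$$
By Markov's inequality, the DFR is at most $576Q^2N\sigma^4/q^2+288Q^2N\sigma^24^{-d_u}\le\delta$. ∎

### B. Plaintext Bits per Ciphertext Bit

**Corollary 1.** Fix $\delta\in(0,1)$. Let $n\to\infty$, with $q$ as in Proposition 1, and consider schemes whose DFR on the channel is at most $\delta$.

(a) Fix $R>0$, $d\ge\lceil R\rceil+4$ and $l$, and let $k$ exceed a constant depending on $R$ and $d$. The least length of a key-oblivious scheme of resolution at most $d$ is
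$$\frac N2\log(N\sigma^2)+O(N).$$

(b) Fix $R$ and $d$ as in (a), fix any $k\ge1$, and let also $l\to\infty$. Then this least length is $(1+o(1))\frac N2\log N$.

(c) Fix $l$ and $\epsilon\in(0,1]$, and let $k$ exceed a constant depending on $l$ and $\epsilon$. Let $\epsilon\le R\le n-5$. Among separate schemes with $R\le d_v\le R+5$, the largest number of plaintext bits per ciphertext bit is
$$\frac{R}{(l+1)R+\frac l2\log(N\sigma^2)+O(1)}.$$

*Proof.* Proposition 1 gives the constructions. The converse in (a) is Theorem 1 with $j=1$. For (b), take $j=\lceil l/\log l\rceil$, so that $j\to\infty$, $j=o(l)$ and $\log(jn)\ge\log N-\log\log l$. The converse in (c) is Theorem 2. ∎

In the setting of (c), each message bit costs $l+1$ ciphertext bits, up to $O(n)$ bits in total. On top of this comes a cost of $\frac N2\log(N\sigma^2)$ bits that does not shrink with the bitrate. A ratio bounded away from zero therefore requires an alphabet of size $n^{\Omega(1)}$.

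### C. The Role of the Hypotheses

The limit on the resolution cannot be dropped from Theorem 1, even for linear compressors.

**Proposition 2.** Let $q\equiv1\pmod{2n}$ be prime, put $J=2(4l+1)n\log(2k+1)$, and suppose $K+J\le n\log q$. There is a key-oblivious scheme that reads $v$ exactly, never fails, and has
$$B\le(l+1)(K+J+\log q)+1.$$

*Proof.* Let $d=\lceil(K+J)/\log q\rceil\le n$. Send the values of $\mathbf u$ and $v$ at $d$ roots of $x^n+1$ in $\mathbb Z_q$. The receiver obtains the values of $x_m+\mathbf e^T\mathbf s'-\mathbf s^T\mathbf e'+e''$ at these roots. The noise takes at most $2^{J/2}$ values, so there are at most $2^J$ differences of two noise values. A greedy choice gives $q^d/2^J\ge2^K$ words in $\mathbb Z_q^d$ that cannot be confused. Interpolation turns them into codewords $x_m$. ∎

For fixed $R,l,k$ and $q$ polynomial in $n$, this gives $B=O(n)$, although the decoder uses exhaustive search.

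**Remark 1.** For fixed $l$ and $R$, the variance in Theorem 1 must grow exponentially with the resolution. Suppose $d_v\ge R+2+l\log(2k+1)$ and $q\ge p(2Nk^2+k)$, and take $x_m=0$. The noise moves each coefficient by at most one arc. So for each $\mathbf u$, at most $3^n(2k+1)^N\le2^{-K}p^n$ values of $v'$ can occur. Enlarge this set to exactly $2^{-K}p^n$ values. Output $m$ on it, and a uniformly chosen other message outside it. This satisfies Definition 1 with $B=K$ and $P=1$.

**Remark 2.** Irreducibility is also needed. Over $\mathbb Z_q[x]/(x^n-1)$, the compressor can reduce the ciphertext modulo $x^{n/2}-1$. This gives the same cryptosystem with degree $n/2$, distribution $\chi_{2k}$ and bitrate $2R$, and the rounding error of $v$ at most doubles. The proof of Proposition 1 does not use irreducibility. For fixed $R,l,k,\delta$, a suitable constant resolution and large $q$, it therefore gives $B\le\frac N4\log N+O(N)$.

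## VII. Conclusion

We have bounded how far the number of plaintext bits per ciphertext bit in [4] can be improved by key-oblivious compression. At constant bitrate and resolution, with fixed rank, sufficiently wide errors and a sufficiently large modulus, the optimal length at any fixed DFR is $\frac N2\log(N\sigma^2)+O(N)$. Coefficientwise rounding attains it. If the rank also grows, the leading term is the same for every fixed binomial distribution.

The constants depend on the slicing constant, and we have not made them explicit. The results therefore give no numerical bound for the parameter sets of Kyber or NewHope. It remains open whether separate schemes with small rank and narrow errors obey the same bound, and whether efficient algorithms that use the public key can do better.

## Appendix

### A. Counting Ideals: Lemma 5(a)

The ring $\mathcal R$ is the ring of integers of the $2n$-th cyclotomic field. The determinant of a nonzero ideal is its norm. Put $Z(y)=\sum_{\mathfrak a\ne0}(\det\mathfrak a)^{-y}$.

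Exactly one prime ideal lies above $2$, and it has norm $2$. In the residue field of any other prime ideal, $x$ has order $2n$. Its norm is therefore $2ni+1$ for some $i\ge1$. At most $n$ prime ideals share a norm.

For $X>1$ and $y\ge1$ we have $-\ln(1-X^{-y})\le(X-1)^{-y}$. For $\kappa>0$, the Euler product thus gives
$$\ln Z(1+\kappa)\le\ln2+n\sum_{i\ge1}(2ni)^{-1-\kappa}\le\ln2+\tfrac12(1+1/\kappa).$$
Hence $Z(1+1/n)\le4\exp(n/2)\le4^n$, which proves (a). We also obtain $Z(3)\le Z(2)\le6$. ∎

### B. Counting Submodules of $\mathcal R^2$: Lemma 5(b)

A submodule $S$ of rank two is determined by three data:

- the ideal $\mathfrak a=\{a:(a,0)\in S\}$;
- its projection $\mathfrak b$ onto the second coordinate;
- a homomorphism $\mathfrak b\to\mathcal R/\mathfrak a$.

Since $\mathfrak b/\mathfrak{ab}\cong\mathcal R/\mathfrak a$, there are $\det\mathfrak a$ such homomorphisms. Also $\det S=\det\mathfrak a\cdot\det\mathfrak b$. Hence $\sum_S(\det S)^{-3}\le Z(2)Z(3)\le36$, and at most $36D^{6n}$ of these submodules have $\det S\le D^{2n}$.

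Now let $S$ have rank one and $\det S\le D^n$. By Minkowski's theorem, $S$ contains a nonzero vector of norm at most $\sqrt nD$. This vector determines $S_0=\mathbb QS\cap\mathcal R^2$. The number of such vectors is at most
$$\exp(n)\Big(\sum_{i\in\mathbb Z}\exp(-i^2/D^2)\Big)^{2n}\le\exp(n)(1+\sqrt\pi D)^{2n}\le(21D^2)^n.$$
Moreover $S=\mathfrak aS_0$ for an ideal with $\det\mathfrak a=\det S/\det S_0\le D^n$. There are at most $Z(2)D^{2n}\le6D^{2n}$ such ideals.

The total is at most $36D^{6n}+6(21D^4)^n$, which is at most $(2D)^{6n}$ for $n\ge2$. ∎
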